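# A Two-Tracker Stochastic Augmented Lagrangian Method for Online Stochastic Optimization with Moving Slater Points and Rough Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online stochastic optimization with expectation constraints and time-varying distributions. Wang, Xue, Zhai and Li obtained dynamic regret $O(\sqrt{T\bar\Delta})$, given a bound $\bar\Delta$ on the path length of the optimal solutions. Their violation analysis uses one Slater point common to all rounds. We propose a method, TSALM, that needs neither a drift bound nor a common feasible point. Its regret is governed by a multiscale drift $\Gamma$, which is always $O(\sqrt{T(1+\bar\Delta)})$ and can be polynomially smaller. Its violation does not depend on the drift of the optimal solutions. If Slater points of margin $\varepsilon$ move by at most a small multiple of $\varepsilon^2$ per round, the regret is $O(\Gamma/\varepsilon)$ and the violation is $O(\sqrt T/\varepsilon)$. When $\varepsilon$ is known, the violation can be made nonpositive. We prove matching regret lower bounds for every drift profile and every $p$-variation budget, and show that the speed threshold $\varepsilon^2$ is sharp up to constants.

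**Keywords:** online stochastic optimization; time-varying distribution; augmented Lagrangian method; Slater's condition; dynamic regret; minimax rate

## 1. Introduction

Online optimization models decisions that must be made before their costs are known [1]. In many applications both costs and constraints are random, and their laws change over time. Cao et al. [2] formulated this situation as

$$\min_{x\in X}\ F_t(x):=E_{\theta\sim P_t}[f(x,\theta)]\quad\text{s.t.}\quad G_t(x):=E_{\xi\sim Q_t}[g(x,\xi)]\le0,\qquad t=1,\dots,T. \tag{1}$$

Decisions $x_t$ are compared with a feasible path $u=(u_t)$ through

$$\mathrm{Regret}(u):=E\sum_{t=1}^T\big(F_t(x_t)-F_t(u_t)\big),\qquad \mathrm{Violation}_i:=E\sum_{t=1}^TG_{t,i}(x_t). \tag{2}$$

The main case is a path $x^*$ of optimal solutions of (1). Its length is $\Delta=\sum_{t\ge2}\|x_t^*-x_{t-1}^*\|$.

Wang et al. [3] adapted the model-based augmented Lagrangian method of Liu et al. [4] to (1). Their algorithm, MSALM, is tuned with a bound $\bar\Delta\ge\Delta$ and has regret $O(\sqrt{T\bar\Delta})$. Their violation bound is stated as $O(\sqrt T)$, but the proof carries a factor $\sqrt{\bar\Delta}$ that is dropped by restricting the growth of $\bar\Delta$. Their Slater assumption is stated round by round, while the proof uses a single strictly feasible point.

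A fixed Slater point also underlies the bounds in [5,6]. Without strict feasibility, Yu et al. [7] and Aggarwal [8] obtain $O(\sqrt T)$ regret with violation $O(\sqrt T\log T)$ and $O(\sqrt{T\log T})$, respectively, against a fixed point that is feasible in all rounds. Supantha and Sinha [9] drop common feasibility and obtain path-length bounds for both metrics. Their violation allows no cancellation between rounds, but their comparator must satisfy every observed constraint, which $x^*$ need not do.

Without functional constraints, Zhang et al. [10] attain the optimal path-length rate adaptively. Finer bounds use wavelet decompositions, at the cost of logarithmic factors [11], or higher-order differences [12].

The contributions of this paper are as follows.

1. **Moving Slater points.** We bound regret and violation under the round-by-round Slater condition (Theorems 1 and 2). The Slater points may travel a distance linear in $T$ without changing the order of either bound. The algorithm is told nothing about their location or motion.
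2. **Rough drift.** We replace $\sqrt{T\bar\Delta}$ by $\Gamma(x^*)$, with no prior bound and no logarithmic loss. In particular, $\Delta$ may be replaced by the $p$-variation for any $p<2$. For martingale drift the regret is $O(\sqrt T\log T)$, where the path-length bound can be of order $T^{3/4}$.
3. **Optimality.** We determine the dimension-free minimax regret at nonpositive violation, including its dependence on the margin (Theorem 3). Once the Slater points move at speed $128\varepsilon^2$, every algorithm that adapts to $\Delta$ has linear violation on some instance with a constant optimal solution (Theorem 4).

## 2. TSALM for Online Stochastic Optimization

We first state the assumptions and then describe the algorithm.

### 2.1. The Online Stochastic Optimization Problem

In round $t$ the learner submits $x_t\in X\subset\mathbb R^n$. It then observes $f_t=f(\cdot,\theta_t)$ and $g_t=g(\cdot,\xi_t)$, where $g_t$ has $m$ components. The distributions may depend on the past and on $x_t$, and the two samples of a round may be dependent.

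Let $\mathcal F_t$ contain everything determined before the samples of round $t$ are drawn. Then $E[f_t(x)\mid\mathcal F_t]=F_t(x)$ and $E[g_t(x)\mid\mathcal F_t]=G_t(x)$. A path $u$ in $X$ is *feasible* if each $u_t$ is $\mathcal F_t$-measurable and $G_t(u_t)\le0$.

**Assumption 1.** $X$ is compact and convex, contains $0$, and has diameter at most $1$.

**Assumption 2.** The functions $f_t$ and $g_{t,i}$ are convex and differentiable. On $X$, the quantities $\|\nabla f_t\|$, $\|g_t\|$ and the operator norm of the Jacobian of $g_t$ are at most $1$.

The unit constants are a normalization. In the notation of [3], translate $X$ and divide $x$, $f$ and $g$ by $R$, $G_fR$ and $D+G_gR$, respectively.

**Assumption 3 (round-by-round Slater condition).** There are $\varepsilon>0$ and a feasible path $y$ with $G_{t,i}(y_t)\le-\varepsilon$ for all $t$ and $i$.

We call $y$ a *Slater path*. Assumption 2 gives $\varepsilon\sqrt m\le1$.

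### 2.2. TSALM Algorithm

The algorithm runs two copies of one tracking routine. The first follows the Lagrangian. The second ignores the objective and seeks slack in the constraints. A one-dimensional augmented Lagrangian step chooses a point on the segment between their outputs.

**The tracker.** Let $K=\lceil\log_2T\rceil$. For $k=0,\dots,K$, put $\eta_k=2^{-k/2}/2$ and $\delta_k=2^{k-K}$. Level $k$ stores a direction $v_{t,k}$ in the unit ball $\mathbb B$ and a magnitude $a_{t,k}\in[0,1]$, both initially zero. With $\Pi$ denoting Euclidean projection, the output is

$$z_t=\Pi_X(\bar z_t),\qquad \bar z_t=\sum_ka_{t,k}v_{t,k}.$$

Let $\nu_t$ be the unit vector along $\bar z_t-z_t$, or $0$ if these points coincide. On receiving $h_t$ with $\|h_t\|\le1$, the tracker sets

$$\tilde h_t=h_t-\min\{0,\langle h_t,\nu_t\rangle\}\nu_t,\qquad \ell_{t,k}=\langle\tilde h_t,v_{t,k}\rangle,$$

$$v_{t+1,k}=\Pi_{\mathbb B}(v_{t,k}-4\eta_k\tilde h_t),\qquad a_{t+1,k}=\Pi_{[0,1]}\big(a_{t,k}-\eta_k(a_{t,k}+\delta_k)\ell_{t,k}\big).$$

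This routine is assembled from known devices: the direction–magnitude split [13], the corrected gradient $\tilde h_t$ [14], summation of learners over step sizes [15], and the Prod update [16].

**The augmented Lagrangian.** We use models of the sampled functions, as in [3,4].

**Assumption 4.** The model $\hat f_t$ is continuous and convex, and on $X$

$$f_t(x_t)+\langle\nabla f_t(x_t),x-x_t\rangle\le\hat f_t(x)\le f_t(x).$$

The same holds for each $\hat g_{t,i}$ in relation to $g_{t,i}$.

The linearized and plain models always qualify. The quadratic and truncated models qualify whenever they are lower models, as required in [3].

Fix $\kappa\ge1$, a multiplier cap $\Lambda\in[\kappa,\infty]$, and a tightening $\gamma\in[0,1/\sqrt m]$ in the manner of [17]. Set

$$\sigma=\kappa/\sqrt T,\qquad\alpha=\kappa\sqrt T,\qquad\phi(r)=\int_0^r\min\{s,\Lambda\}\,ds,$$

$$\Phi(\mu)=\phi(\|[\mu]_+\|)=\max_{\lambda\ge0,\ \|\lambda\|\le\Lambda}\Big\{\langle\lambda,\mu\rangle-\tfrac12\|\lambda\|^2\Big\}.$$

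The function $\Phi$ is convex and nondecreasing in each coordinate. Its gradient is the projection onto $\{\lambda\ge0:\|\lambda\|\le\Lambda\}$ and is therefore $1$-Lipschitz. For a dual state $\mu_t\ge0$, define $\lambda_t=\nabla\Phi(\mu_t)$ and

$$\hat L_t(x)=\hat f_t(x)+\frac1\sigma\Big[\Phi\big(\mu_t+\sigma(\hat g_t(x)+\gamma\mathbf 1)\big)-\Phi(\mu_t)\Big].$$

For $\Lambda=\infty$ and $\gamma=0$, this is the augmented Lagrangian of [3,4].

Let $z_t^0,z_t^1$ be the outputs of the two trackers, and let $z_t(w)=(1-w)z_t^0+wz_t^1$. The updates are

$$w_{t+1}=\arg\min_{w\in[0,1]}\Big\{\hat L_t(z_t(w))+\frac\alpha2(w-w_t)^2\Big\},\qquad
\mu_{t+1}=\big[\mu_t+\sigma\big(\hat g_t(z_t(w_{t+1}))+\gamma\mathbf 1\big)\big]_+. \tag{3}$$

To scale the inputs of the trackers, define $M_t$, $Y_t\ge0$ and $\omega_t$ by

$$M_t=1+\max_{s\le t}\|\lambda_s\|,\qquad \phi(Y_t)=\Phi(\mu_t)+\frac{\kappa^2}2\big(1+(1-w_t)^2\big),\qquad\omega_t=\phi'(Y_t).$$

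Since $\phi(\kappa)=\kappa^2/2$ and $\phi'\ge\kappa$ on $[\kappa,\infty)$,

$$\max\{\|\mu_t\|,\kappa\}\le Y_t\le\max\{\|\mu_t\|,\kappa\}+\kappa,\qquad\omega_t\ge\max\{\|\lambda_t\|,\kappa\}. \tag{4}$$

Hence the following vectors have norm at most $1$:

$$h_t^0=\frac{\nabla(f_t+\langle\lambda_t,g_t\rangle)(z_t^0)}{M_t},\qquad h_t^1=\frac{\nabla\langle\lambda_t,g_t\rangle(z_t^1)}{\omega_t}. \tag{5}$$

**Algorithm 1 (TSALM).** Set $w_1=0$ and $\mu_1=0$. For $t=1,\dots,T$:

1. Obtain $z_t^0,z_t^1$ and submit $x_t=z_t(w_t)$.
2. Observe $f_t,g_t$ and form their models.
3. Pass the vectors (5) to the respective trackers.
4. Compute $w_{t+1},\mu_{t+1}$ by (3).

We use two settings.

- **(U) Unknown margin:** $\kappa=1$, $\Lambda=\infty$, $\gamma=0$.
- **(K) Known margin:** $\kappa=\Lambda=4/\varepsilon$ and $\gamma=205/\sqrt T$, for $T\ge(410/\varepsilon)^2$.

Both satisfy $\kappa\le4/\varepsilon\le\Lambda$ and $\gamma\le\varepsilon/2$.

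## 3. Convergence Analysis

Let $I\subset\{1,\dots,T\}$ be an interval. Let $N_I(u,r)$ be the least number of consecutive blocks into which $I$ can be split so that $u$ has diameter at most $r$ on each block. The *multiscale drift* of $u$ on $I$ is

$$\Gamma_I(u):=\int_0^1\sqrt{|I|\,N_I(u,r)}\,dr.$$

We omit $I$ when it is the whole horizon. Clearly $\Gamma_I(u)\le\Gamma(u)$ and $\sqrt T\le\Gamma(u)\le T$.

For $p\ge1$, the $p$-variation $V_{p,I}(u)$ is the maximum of $\sum_j\|u_{t_{j+1}}-u_{t_j}\|^p$ over increasing sequences in $I$. Thus $V_1$ is the path length, and $V_p\le V_1$.

Split $I$ greedily into maximal blocks of diameter at most $r$. Every block except the last contains a point at distance more than $r$ from the first point of the next block. The corresponding time intervals do not overlap. This proves the first inequality below, and integrating it for $p=1$ proves the second:

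$$N_I(u,r)\le1+V_{p,I}(u)/r^p,\qquad \Gamma_I(u)\le\sqrt{|I|}+2\sqrt{|I|\,V_{1,I}(u)}. \tag{6}$$

The Slater path enters our bounds only through its *excess drift*

$$S:=\max_I\Big[\Gamma_I(y)-\frac{\varepsilon|I|}{320}\Big]_+.$$

Throughout this section, Assumptions 1–4 hold and the setting is (U) or (K). We write $\bar g_t=g_t+\gamma\mathbf 1$, so that $\|\bar g_t\|\le2$.

The first lemma is a chaining argument, in the spirit of Dudley's integral and its online use in [18]. The wavelet bound of [11] is closely related. Here we need a bound without logarithms that holds on every interval.

**Lemma 1.** *For any inputs with $\|h_t\|\le1$, any interval $I$ and any path $u$ in $X$, the tracker satisfies*

$$\sum_{t\in I}\langle h_t,z_t-u_t\rangle\le40\,\Gamma_I(u)+50\sqrt T.$$

**Proof.** By construction, $\|\tilde h_t\|\le1$ and $\langle\tilde h_t,\nu_t\rangle\ge0$. The projection property gives $\langle\nu_t,z_t-u_t\rangle\ge0$. Therefore

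$$\langle h_t,z_t-u_t\rangle\le\langle\tilde h_t,z_t-u_t\rangle\le\langle\tilde h_t,\bar z_t-u_t\rangle. \tag{7}$$

*One level.* Fix $k$ and omit it from the notation. Let $(d_t)_{t\in I}$ have at most $P$ constant pieces, with $b=\max_t\|d_t\|\le1$. Then

$$\langle\tilde h_t,a_tv_t-d_t\rangle=(a_t-b)\ell_t+b\langle\tilde h_t,v_t-d_t/b\rangle,$$

where the last term is absent if $b=0$. For $v\in\mathbb B$, nonexpansiveness of the projection gives

$$\langle\tilde h_t,v_t-v\rangle\le\frac{\|v_t-v\|^2-\|v_{t+1}-v\|^2}{8\eta}+2\eta.$$

Telescoping on each piece bounds the sum of the last terms by $b\big(P/(2\eta)+2\eta|I|\big)$.

For the first terms, put $A_t=a_t+\delta$, $B=b+\delta$ and $\psi(A)=A-B-B\log(A/B)\ge0$. The number $A_{t+1}$ is $A_t(1-\eta\ell_t)$ clipped to $[\delta,1+\delta]$. This interval contains the minimizer $B$ of the convex function $\psi$, so clipping does not increase $\psi$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,

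$$\psi(A_{t+1})-\psi(A_t)\le-\eta(a_t-b)\ell_t+\eta^2(b+\delta).$$

On $[\delta,1+\delta]$ we have $\psi\le\max\{1,2\log(2/\delta)\}\le\sqrt2(K-k+1)$. Summing over $I$ and using $|I|\le2^K$, we obtain

$$\sum_{t\in I}\langle\tilde h_t,a_{t,k}v_{t,k}-d_t\rangle\le b\Big(P\,2^{k/2}+\tfrac32|I|2^{-k/2}\Big)+\Big(2\sqrt2(K-k+1)+\tfrac12\Big)2^{k/2}. \tag{8}$$

Over all $k$, the final terms sum to at most

$$\sqrt{2T}\,\Big(2\sqrt2(2+\sqrt2)^2+\tfrac12(2+\sqrt2)\Big)\le50\sqrt T.$$

*Decomposition of the path.* Let $J=\lceil\log_2|I|\rceil$. For $0\le j\le J$, let $\rho_j$ be the least $r\ge0$ with $N_I(u,r)\le2^j$. In a partition attaining $\rho_j$, replace $u$ on each block by its first value, and call the result $u^j$. Then $\|u_t^j-u_t\|\le\rho_j$ and $u^J=u$ on $I$.

Put $d^0=u^0$ and $d^j=u^j-u^{j-1}$. The path $d^j$ has at most $\frac32 2^j$ pieces. Its maximal norm $b_j$ is at most $1$, and $b_j\le\rho_j+\rho_{j-1}$ for $j\ge1$. Moreover,

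$$\sum_j2^{j/2}\rho_j=\int_0^1\sum_{j:\,2^j<N_I(u,r)}2^{j/2}\,dr\le(2+\sqrt2)\frac{\Gamma_I(u)}{\sqrt{|I|}}.$$

It follows that

$$\sum_j2^{j/2}b_j\le1+(1+\sqrt2)\sum_j2^{j/2}\rho_j\le\frac{10\,\Gamma_I(u)}{\sqrt{|I|}}.$$

Apply (8) to $d^j$ at level $k=J-j$, and to the zero path at all other levels. Since $|I|\le2^J\le2|I|$, the first term on the right of (8) is at most $4b_j2^{j/2}\sqrt{|I|}$. Summing over the levels and using (7) proves the lemma. ∎

**Lemma 2.** *For every $w\in[0,1]$, with $z=z_t(w)$,*

$$f_t(x_t)-f_t(z)+\frac{\Phi(\mu_{t+1})-\Phi(\mu_t)}\sigma+\frac\alpha2\big[(w-w_{t+1})^2-(w-w_t)^2\big]\le\langle\lambda_t,\bar g_t(z)\rangle+3\sigma. \tag{9}$$

*Moreover,*

$$|w_{t+1}-w_t|\le(1+\|\lambda_t\|+2\sigma)/\alpha. \tag{10}$$

**Proof.** Put $d=|w_{t+1}-w_t|$ and $x^+=z_t(w_{t+1})$, so that $\|x^+-x_t\|\le d$. Strong convexity of the subproblem in (3) gives

$$\hat L_t(x^+)+\frac\alpha2d^2+\frac\alpha2(w-w_{t+1})^2\le\hat L_t(z)+\frac\alpha2(w-w_t)^2. \tag{11}$$

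By Assumption 4 and (3),

$$\hat L_t(x^+)\ge f_t(x_t)-d+\big(\Phi(\mu_{t+1})-\Phi(\mu_t)\big)/\sigma.$$

Monotonicity and smoothness of $\Phi$ give $\hat L_t(z)\le f_t(z)+\langle\lambda_t,\bar g_t(z)\rangle+2\sigma$. Since $\alpha d^2/2-d\ge-1/(2\alpha)\ge-\sigma$, inequality (9) follows.

Next let $\lambda'=\nabla\Phi(\mu_t+\sigma\bar g_t(x_t))\ge0$, whose norm is at most $\|\lambda_t\|+2\sigma$. Convexity of $\Phi$ and Assumption 4 give

$$\hat L_t(x^+)-\hat L_t(x_t)\ge\big\langle\nabla(f_t+\langle\lambda',g_t\rangle)(x_t),\,x^+-x_t\big\rangle\ge-(1+\|\lambda'\|)d.$$

Taking $w=w_t$ in (11) yields $\alpha d^2\le(1+\|\lambda'\|)d$, which proves (10). ∎

Castiglioni et al. [19] used regret on intervals to bound multipliers. We apply that idea to the second tracker. The potential $Y_t$ refers only to the endpoint $w=1$, so the motion of the Slater path does not disturb it.

**Lemma 3.** *Let $\mu^*=\max_{t\le T+1}\|\mu_t\|$. Then*

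$$\|\mu^*\|_{L^2}\le4/\varepsilon+60\kappa+40\sigma\|S\|_{L^2}.$$

**Proof.** Take $w=1$ in (9), and use $\sigma\alpha=\kappa^2$ and $|f_t(x_t)-f_t(z_t^1)|\le1$. Together with convexity of $\phi$, this gives

$$\omega_t(Y_{t+1}-Y_t)\le\phi(Y_{t+1})-\phi(Y_t)\le\sigma\big(\langle\lambda_t,\bar g_t(z_t^1)\rangle+1+3\sigma\big).$$

Define $e_t=\langle\lambda_t,g_t(y_t)-G_t(y_t)\rangle/\omega_t$. By convexity of $\langle\lambda_t,g_t\rangle$, Assumption 3, $\gamma\le\varepsilon/2$ and $\omega_t\ge\kappa$,

$$\frac{Y_{t+1}-Y_t}\sigma\le\langle h_t^1,z_t^1-y_t\rangle+e_t+\frac{1-\varepsilon\|\lambda_t\|/2}{\omega_t}+\frac3{\sqrt T}. \tag{12}$$

Suppose $\|\mu_t\|>4/\varepsilon$. Then $\|\lambda_t\|\ge4/\varepsilon$. By (4), $Y_t\le2\|\mu_t\|$, and so $\omega_t\le2\|\lambda_t\|$. The third term on the right of (12) is then at most $-\varepsilon/8$.

The $e_t$ are martingale differences with conditional variance at most $1$. By Doob's inequality, $Z=\max_I|\sum_{t\in I}e_t|$ satisfies $\|Z\|_{L^2}\le4\sqrt T$.

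Fix a realization and a time $t$ with $\|\mu_t\|>4/\varepsilon$. Let $s$ be the first index such that $\|\mu_\tau\|>4/\varepsilon$ for all $\tau\in[s,t]$. Since $\mu_1=0$, we have $s\ge2$. Because $\hat g_{s-1}\le g_{s-1}$, update (3) gives $\|\mu_s\|\le\|\mu_{s-1}\|+2\sigma$. By (4) and $\sigma\le\kappa$, it follows that $Y_s\le4/\varepsilon+3\kappa$.

Sum (12) over the possibly empty interval $I=[s,t-1]$. Lemma 1 holds for every realization, so

$$\|\mu_t\|\le Y_t\le\frac4\varepsilon+3\kappa+\sigma\Big(40\Gamma_I(y)-\frac{\varepsilon|I|}8+53\sqrt T+Z\Big)\le\frac4\varepsilon+56\kappa+\sigma(40S+Z).$$

The last expression therefore bounds $\mu^*$. Taking $L^2$ norms completes the proof. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for every feasible path $u$ and in particular for $u=x^*$,*

$$\mathrm{Regret}(u)\le
\begin{cases}
C\Big(\dfrac1\varepsilon+\dfrac{\|S\|_{L^2}}{\sqrt T}\Big)\|\Gamma(u)\|_{L^2}&\text{in setting (U)},\\[3mm]
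\dfrac C\varepsilon\big(E\,\Gamma(u)+\sqrt{mT}\big)&\text{in setting (K)}.
\end{cases}$$

**Proof.** Write $\mathcal L_t=f_t+\langle\lambda_t,\bar g_t\rangle$. Sum (9) with $w=0$. Since $w_1=0$, $\Phi(\mu_1)=0$ and $\Phi\ge0$,

$$\sum_tf_t(x_t)\le\sum_t\mathcal L_t(z_t^0)+3\kappa\sqrt T.$$

By convexity, $\mathcal L_t(z_t^0)-\mathcal L_t(u_t)\le M_t\langle h_t^0,z_t^0-u_t\rangle$. Set $M_0=0$. The sequence $M_t$ is nondecreasing, so Lemma 1 on the intervals $[s,T]$ gives

$$\sum_tM_t\langle h_t^0,z_t^0-u_t\rangle=\sum_{s=1}^T(M_s-M_{s-1})\sum_{t=s}^T\langle h_t^0,z_t^0-u_t\rangle\le90M_T\Gamma(u).$$

Both $u_t$ and $\lambda_t$ are $\mathcal F_t$-measurable. Feasibility therefore gives $E[\mathcal L_t(u_t)\mid\mathcal F_t]\le F_t(u_t)+\gamma\sqrt m\|\lambda_t\|$. Hence

$$\mathrm{Regret}(u)\le3\kappa\sqrt T+E\big[M_T\big(90\Gamma(u)+\gamma\sqrt m\,T\big)\big].$$

In setting (K), $M_T\le5/\varepsilon$. In setting (U), $\gamma=0$ and Lemma 3 gives $\|M_T\|_{L^2}\le65/\varepsilon+40\|S\|_{L^2}/\sqrt T$, and we apply the Cauchy–Schwarz inequality. In both cases $\Gamma(u)\ge\sqrt T$ absorbs the first term. ∎

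**Theorem 2.** *For each $i$, whatever the drift of the optimal solutions,*

$$\mathrm{Violation}_i\le
\begin{cases}
131\sqrt T/\varepsilon+80\|S\|_{L^2}&\text{in setting (U)},\\[1mm]
80\big(\|S\|_{L^2}-\sqrt T\big)&\text{in setting (K)}.
\end{cases}$$

**Proof.** By (3) and Assumption 4,

$$g_{t,i}(x_t)+\gamma\le(\mu_{t+1,i}-\mu_{t,i})/\sigma+|w_{t+1}-w_t|.$$

Sum over $t$, and use (10), $\|\lambda_t\|\le\mu^*$ and $T/\alpha=1/\sigma$. This gives

$$\sum_tg_{t,i}(x_t)+\gamma T\le(2\mu^*+1+2\sigma)/\sigma.$$

Now take expectations. Since $1+2\sigma\le3\kappa$, Lemma 3 yields

$$\mathrm{Violation}_i\le\Big(\frac8{\kappa\varepsilon}+123\Big)\sqrt T+80\|S\|_{L^2}-\gamma T.$$

Substituting the two settings proves the claim. ∎

## 4. Examples and Lower Bounds

We evaluate the bounds on specific kinds of drift and then show that they are sharp. All comparisons are analytical.

### 4.1. Comparison with the Path-Length Bound

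Suppose that $y$ has length at most $P+(\varepsilon/1280)^2|I|$ on every interval $I$. By (6),

$$S\le\max_{x\ge0}\Big\{(1+2\sqrt P)x-\frac{\varepsilon x^2}{640}\Big\}=\frac{160(1+2\sqrt P)^2}\varepsilon. \tag{13}$$

Thus $S$ tolerates both steady motion and occasional jumps. Call $y$ *slow* if $\|y_{t+1}-y_t\|\le(\varepsilon/1280)^2$ for all $t$. A fixed Slater point is a special case.

For $1\le V\le T$, define

$$\Psi_p(V)=\begin{cases}\sqrt{TV},&1\le p<2,\\ \sqrt{TV}\,\log(eT/V),&p=2,\\ T^{1-1/p}V^{1/p},&p>2.\end{cases}$$

**Corollary 1.** *Suppose there is a slow Slater path. Then the violation is $O(\sqrt T/\varepsilon)$ in setting (U) and nonpositive in setting (K). Simultaneously for all $p\ge1$ and $V\in[1,T]$ with $EV_p(x^*)\le V$,*

$$\mathrm{Regret}(x^*)\le C_p\Psi_p(V)/\varepsilon,$$

*with an additional term $C\sqrt{mT}/\varepsilon$ in setting (K). The constant $C_p$ depends only on $p$.*

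**Proof.** By (13), $S\le160/\varepsilon$, which is at most $\sqrt T$ in setting (K). Minkowski's inequality and (6) give

$$\|\Gamma(x^*)\|_{L^2}\le\int_0^1\sqrt{T\,EN(x^*,r)}\,dr\le\int_0^1\sqrt{2T\min\{T,V/r^p\}}\,dr. \tag{14}$$

Splitting the integral at $r=(V/T)^{1/p}$ bounds it by a constant, depending only on $p$, times $\Psi_p(V)$. Apply Theorems 1 and 2. ∎

The case $p=1$ recovers the regret order of [3] without knowledge of $\bar\Delta$, and its violation bound holds for arbitrarily large drift. For fixed $\varepsilon$ and $m$, two examples show a polynomial gain in regret.

- **Hölder drift.** Suppose $\|x_t^*-x_s^*\|\le(|t-s|/T)^\beta$ with $1/2<\beta<1$. Then $V_{1/\beta}\le1$, and the regret is $O(\sqrt T)$. The length can be of order $T^{1-\beta}$, for which the bound of [3] is of order $T^{1-\beta/2}$.
- **Martingale drift.** Suppose $x^*$ is a martingale. Start a new block whenever it has moved more than $r/2$ from the first point of the current block. The stopped increments are orthogonal and $E\|x_T^*-x_1^*\|^2\le1$, so $EN(x^*,r)\le1+4/r^2$. As in (14), the regret is $O(\sqrt T\log T)$. A stopped random walk with steps of order $T^{-1/2}$ has expected length of order $\sqrt T$, for which the path-length bound is of order $T^{3/4}$.

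### 4.2. Lower Bounds for Prescribed Drift

From now on $m=1$ and $0<\varepsilon\le1/16$. An algorithm may be randomized and may know $\varepsilon$ and all drift budgets. It observes the sampled functions. We use one new coordinate per round, as in the orthogonal constructions of [20]:

$$X=\big\{x=(x^{(0)},x'):\ 0\le x^{(0)}\le\tfrac12,\ \ x'=(x^{(1)},\dots,x^{(T)}),\ \ \|x'\|\le\tfrac14\big\}.$$

A *$c$-path* is a sequence $b_t\in\mathbb R^T$ with $\|b_t\|\le1/4$ and $b_t^{(t)}\ge c$ for all $t$. For $s\in\{\pm1\}^T$, let $s\circ b_t$ be the coordinatewise product. Multiplication by $s$ preserves distances.

For $0<c\le1/4$, put $L=\lfloor1/(16c^2)\rfloor$ and define the *triangular path*

$$\tau_t[c]^{(j)}=c\,\big[1-|j-t|/L\big]_+.$$

Its squared norm is at most $c^2L\le1/16$, so it is a $c$-path. Its steps satisfy

$$\|\tau_{t+1}[c]-\tau_t[c]\|\le c\sqrt{2/L}\le8c^2. \tag{15}$$

We consider two kinds of classes $\mathcal U$ of paths, each with a rate $\bar\Gamma$.

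- A *profile class* consists of the paths with $N(u,r)\le\bar N(r)$ for all $r$, where $\bar N:(0,1]\to[1,T]$ is any nonincreasing function. Its rate is $\bar\Gamma=\int_0^1\sqrt{T\bar N(r)}\,dr$.
- A *variation class* consists of the paths with $V_p(u)\le V$, where $1\le V\le T$. Its rate is $\bar\Gamma=\Psi_p(V)$.

**Lemma 4.** *Each such class contains a $c_0$-path with $c_0=\bar\Gamma/(16T)$.*

**Proof.** For an integer $1\le k\le T$, group the rounds by the value of $\lceil tk/T\rceil$. This gives $k$ blocks of size at most $2T/k$. Let $\chi_t^k\in\mathbb R^T$ be the indicator of the block containing $t$, scaled to unit norm. Its $t$-th coordinate is at least $\sqrt{k/(2T)}$.

*Profile classes.* Let $k_j$ be the largest power of two not exceeding $\bar N(2^{-j})$, and set

$$b_t=\frac18\sum_{j\ge0}2^{-j}\chi_t^{k_j}.$$

Then $\|b_t\|\le1/4$. The partitions are nested, so $b$ has diameter at most $2^{-j-2}$ on each block of the $j$-th partition. For $r\in(2^{-j-1},2^{-j}]$, this gives $N(b,r)\le k_j\le\bar N(r)$. Finally,

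$$b_t^{(t)}\ge\frac1{16}\sum_{j\ge0}2^{-j}\sqrt{\bar N(2^{-j})/T}\ge c_0.$$

*Variation classes with $p\ne2$.* The path $b_t=r\chi_t^k/4$ has $V_p(b)\le kr^p$. Take $(k,r)=(\lfloor V\rfloor,1)$ if $p<2$, and $(k,r)=(T,(V/T)^{1/p})$ if $p>2$.

*Variation classes with $p=2$.* Put $a=\sqrt{V/T}/16$, $H=eT/V$, and

$$b_t^{(j)}=a\Big[\log\frac H{1+|j-t|}\Big]_+.$$

Then $b_t^{(t)}=c_0$, and

$$\|b_t\|^2\le2a^2\int_0^H\log^2(H/x)\,dx=4a^2H\le1/16.$$

Let $h=|t-t'|\ge1$. The $j$-th coordinates of $b_t$ and $b_{t'}$ differ by at most $a\log(1+h/k)$, where $k=1+\min\{|j-t|,|j-t'|\}$. Each value of $k$ arises for at most four indices $j$. Thus

$$\|b_t-b_{t'}\|^2\le4a^2h\int_0^\infty\log^2(1+1/x)\,dx=\frac{4\pi^2}3a^2h.$$

Consequently $V_2(b)\le14a^2T\le V$. ∎

**Theorem 3.** *Fix a class $\mathcal U$ as above and any algorithm. For each statement below there is an instance satisfying Assumptions 1–3, with a unique optimal path lying in $\mathcal U$, on which the statement holds.*

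*(a) The Slater point is fixed, and* $\mathrm{Violation}+8\varepsilon\,\mathrm{Regret}(x^*)\ge\min\{\bar\Gamma/64,\ \varepsilon T/2\}$.

*(b) The Slater path has steps at most $128\varepsilon^2$, and* $\mathrm{Violation}\ge\min\{\bar\Gamma/64,\ \varepsilon T/2\}$.

*(c) Provided $\bar\Gamma>32\varepsilon T$, the Slater path lies in $\mathcal U$ and* $\mathrm{Violation}\ge(\bar\Gamma-32\varepsilon T)/64$.

**Proof.** Take $b$ from Lemma 4. For $0<c\le c_0$, $0\le q\le1/4$ and $s\in\{\pm1\}^T$, let

$$f_t(x)=\tfrac12x^{(0)}+\tfrac12\theta_t\|x'-s\circ b_t\|^2,\qquad g_t(x)=\tfrac12\big(c-s_tx^{(t)}\big)-q\,x^{(0)},$$

where the $\theta_t$ are independent Bernoulli variables of mean $c/T$. Assumptions 1 and 2 hold. The unique optimal solution is $(0,s\circ b_t)$, with value $0$. Hence $\mathrm{Regret}(x^*)\ge\frac12\sum_tEx_t^{(0)}$, and

$$\mathrm{Violation}+2q\,\mathrm{Regret}(x^*)\ge\frac{cT}2-\frac12\sum_tE\big[s_tx_t^{(t)}\big].$$

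Draw $s$ uniformly. If $\theta_1=\dots=\theta_{t-1}=0$, then $x_t$ does not depend on $s_t$. The complementary event has probability at most $c$, so $E[s_tx_t^{(t)}]\le c/4$. Some fixed $s$ therefore satisfies

$$\mathrm{Violation}+2q\,\mathrm{Regret}(x^*)\ge cT/4.$$

It remains to choose the parameters and the Slater path.

- For (a), take $c=\min\{c_0,2\varepsilon\}$, $q=4\varepsilon$ and $y_t=(1/2,0)$.
- For (b), take the same $c$, $q=0$ and $y_t=(0,s\circ\tau_t[4\varepsilon])$, and use (15).
- For (c), take $c=c_0-2\varepsilon$, $q=0$ and $y_t=(0,s\circ b_t)$.

In each case $g_t(y_t)\le-\varepsilon$. ∎

Let $T\ge(410/\varepsilon)^2$, and consider all instances, in any dimension, with a slow Slater path and $x^*\in\mathcal U$. Regret never exceeds $T$. Setting (K) and part (a) therefore show that the minimax regret among algorithms with nonpositive violation is

$$\Theta\big(\min\{T,\ \bar\Gamma/\varepsilon\}\big).$$

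The constants are absolute for profile classes and depend only on $p$ for variation classes. In particular, the logarithm at $p=2$ is necessary.

The regret bound of [3] has no factor $1/\varepsilon$. Part (a) shows that this factor is unavoidable once the violation is of smaller order than $\bar\Gamma$. Part (b) shows that the round-by-round Slater condition alone cannot give a violation bound independent of the drift. Part (c) matches the form of $S$ on the full horizon, up to its numerical constants.

### 4.3. A Lower Bound with a Constant Optimal Solution

One might hope to replace $S$ in Theorem 2 by the drift of $x^*$. No algorithm that adapts to the path length allows this. The proof reads the same samples once as noise and once as deterministic data, a device used for a different purpose in [8].

**Theorem 4.** *Let $C_0\ge1$ and $T\ge(64C_0)^2$. Consider the instances satisfying Assumptions 1–3 whose Slater path has steps at most $128\varepsilon^2$. Suppose an algorithm has*

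$$\mathrm{Regret}(x^*)\le C_0\sqrt{T(1+\Delta)}$$

*for every such instance and every deterministic optimal path. Then, on one such instance that admits a constant optimal path,*

$$\mathrm{Violation}\ge T/(512\,C_0).$$

**Proof.** Put $\beta=1/(64C_0)$, and let $\xi_t\in\{\pm1\}$ be independent with mean $\beta$. For $s\in\{\pm1\}^T$, set

$$g_t(x)=\tfrac12\big(\xi_tx^{(0)}-s_tx^{(t)}\big),\qquad f_t=\begin{cases}-g_t,&\xi_t=1,\\0,&\xi_t=-1.\end{cases}$$

The path $y_t=(0,s\circ\tau_t[4\varepsilon])$ has steps at most $128\varepsilon^2$, and $g_t(y_t)=-2\varepsilon$ for every sample. The mean functions are

$$G_t(x)=\tfrac12\big(\beta x^{(0)}-s_tx^{(t)}\big),\qquad F_t(x)=\tfrac{1+\beta}4\big(s_tx^{(t)}-x^{(0)}\big).$$

On the feasible set $F_t\ge-(1-\beta^2)/8$, with equality at $x_t^*=(1/2,\ s\circ\tau_t[\beta/2])$. By (15), this path has $\Delta\le2\beta^2T$. Since $\beta^2T\ge1$, the assumed regret bound is at most $\sqrt3\,C_0\beta T\le T/32$.

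Average over uniform $s$. The decision $x_t$ is independent of $s_t$, so

$$\frac{(1-\beta^2)T}8-\frac{1+\beta}4\sum_tEx_t^{(0)}\le\frac T{32}.$$

This implies $\sum_tEx_t^{(0)}\ge T/4$. As $x_t$ is also independent of $\xi_t$, we obtain $E\sum_tg_t(x_t)\ge\beta T/8$.

Fix values of $(s,\xi)$ for which the expectation over the algorithm's own randomness is at least $\beta T/8$. Consider the instance whose distributions are point masses at the corresponding functions. The algorithm receives the same observations, so its violation is at least $\beta T/8=T/(512C_0)$, and $y$ is still a Slater path.

In each round of this instance, either $F_t=-G_t$ or $F_t=0$. Hence $F_t\ge0$ on the feasible set. The origin is feasible and has value $0$, so it is optimal in every round. ∎

Setting (K) satisfies the hypothesis with $C_0$ of order $1/\varepsilon$. For such $C_0$, Theorem 4 forces violation $\Omega(\varepsilon T)$. On the same instances (6) gives $S=O(\varepsilon T)$, so Theorem 2 is tight there.

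## 5. Conclusions

TSALM separates two kinds of motion in problem (1). The multiscale drift of the optimal solutions governs the regret, and the excess drift of the Slater points governs the violation. With slow Slater points and a known margin, the method attains the minimax regret with nonpositive violation and needs no drift bound. The admissible speed of the Slater points, of order $\varepsilon^2$, cannot be increased by more than a constant factor.

As in [2,3], violation is a signed sum taken in expectation. The lower bounds use one constraint and dimension $T+1$, so they establish optimality among dimension-free guarantees. We have not optimized the numerical constants, and we do not claim that the dependence on $m$, or the violation bound and the $S$-dependence in setting (U), is optimal.
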